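# Sharp Capacity Thresholds for Exponential Correlation Associative Memories and the Optimal Storage Rate at a Given Dynamic Range

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines the storage capacity of the exponential correlation associative memory (ECAM) to within a factor $1+o(1)$. The memory patterns are random $N$-bit words, the input is $\rho N$ bits from the nearest one for a fixed $0<\rho<1/2$, and any number of synchronous iterations is allowed. Below the threshold every bit is recalled; above it the input is never corrected. The result covers every fixed base $a>1$, apart from one window of loads when $a\le\sqrt2$ and $\rho>1/3$. It also covers bases that vary with $N$, provided that they stay bounded away from a critical value from below and that the dynamic range $D=a^N$ is at least $(\log N)^{2/\rho}$. Above the critical base, the capacity exceeds the bound of Chiueh and Goodman by a factor of order $\sqrt N\log N$. For small $D$ it is of the order of the square of their bound. Finally, for independent patterns and exponentially large $D$, the best storage rate over all weighting functions is found. A clipped exponential attains it, and it is strictly larger than the rate of the ECAM at every subcritical base.

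## I. INTRODUCTION

The Hopfield memory [1] recalls on the order of $N/\log N$ random patterns without error [2], and much later work has sought networks that hold more. Chiueh and Goodman [3] introduced the recurrent correlation associative memories (RCAM's), in which each memory pattern is weighted by a function of its correlation with the current state. For exponential weights, their Theorem 3 gives an exponentially large load at which one iteration leaves a small constant bit-error probability. For large bases its rate equals the sphere-packing rate of Chou [4]. They also inferred that circuits of dynamic range $D$ support about $D^{1-2\rho}$ patterns.

Hancock and Pelillo [5] gave the ECAM a Bayesian interpretation, and Wilson and Hancock [6], [7] modeled recall from corrupted inputs and the choice of weighting function. Demircigil *et al.* [8] treated a related network, with base $e$ and no self-coupling, and proved simultaneous one-step recall of all patterns below half the sphere-packing rate. Albanese *et al.* [9] estimated prefactors for that network by a Gaussian approximation. Lucibello and Mézard [10] used the random energy model to find the exponential rates of a continuous version, and conjectured that further iterations do not enlarge its basins. The two rates in [3] also occur as phase boundaries in finite-temperature decoding of random codes [11], [12]. To our knowledge, none of this work gives the constant in the capacity of the iterated ECAM, a converse at that precision for unlimited time, or the best rate at a given dynamic range.

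Section II states the recall problem. Section III gives the capacity of the ECAM. For a fixed base, the rate in [3] turns out to be the true rate, and the improvement consists of the exact prefactor and the converse. For small dynamic range, the power of $D$ doubles. Section IV shows that clipping the exponential raises the rate itself at every subcritical base, and that no weighting function has a higher rate. The longer proofs are in the appendices.

## II. THE MODEL AND THE RECALL PROBLEM

### A. Evolution Equation

Let $u,v^1,\dots,v^n\in\{\pm1\}^N$ be the $M=n+1$ memory patterns, and let $d(\cdot,\cdot)$ be the Hamming distance. An RCAM with weighting function $f$ maps the state $y$ to

$$y'=\operatorname{sgn}\{f(\langle u,y\rangle)\,u+R(y)\},\qquad R(y)=\sum_{k=1}^n f(\langle v^k,y\rangle)\,v^k. \tag{1}$$

Ties are broken by any fixed rule. The ECAM has $f(t)=a^t$ with $a>1$. The network *recalls* $u$ from the input $x$ if the trajectory $y^0=x,y^1,y^2,\dots$ reaches $u$ and stays there.

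### B. Random Patterns

Fix $0<\rho<1/2$ and put $r=\lceil\rho N\rceil$. In the *independent model*, the patterns are independent and uniform, and $x$ is uniform among the words at distance $r$ from $u$. In the *nearest-pattern model*, we condition on $d(v^k,x)>r$ for all $k$. The latter is the model of [3, Theorem 3 and Appendix II].

Logarithms are natural unless marked, $H$ is the binary entropy in bits, and $Q$ is the standard normal tail. Write

$$q=\frac{1-\rho}{\rho},\qquad z=a^{-2},\qquad \beta=\log a,\qquad D=a^N,\qquad L=\log D,$$

$$s=a^{N-2r},\qquad \mu=\sinh\beta\,\cosh^{N-1}\beta,\qquad \lambda=n\,2^{-N}\binom Nr .$$

Thus $s$ is the weight of $u$ at the input, and in the independent model $E[R(x)]=n\mu x$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. The letters $c$ and $C$ denote positive constants that do not depend on $N$.

### C. The Earlier Bound

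For a large fixed $T$, [3, Theorem 3] gives a one-step bit-error probability below $(4\pi T)^{-1/2}e^{-T}$ at the load

$$n=\begin{cases}\dfrac{a^4}{4T}\,2^{N(1-H((r+1)/N))}, & a\ge\sqrt q,\\[2mm] \dfrac{a^2\tanh\beta}{4T}\cdot\dfrac s\mu, & a<\sqrt q.\end{cases} \tag{2}$$

When $L=o(\sqrt N)$, the second expression is asymptotic to $D^{1-2\rho}/(4T)$.

## III. THE CAPACITY OF THE ECAM

To describe small bases, regard $n$ as a real variable and put

$$\alpha=\mu\sqrt n,\qquad \xi=s/\sqrt n,\qquad p(\alpha,\xi)=\rho\,Q(\xi-\alpha)+(1-\rho)\,Q(\xi+\alpha).$$

Let $n_1$ solve $p(\alpha,\xi)=\rho$. By Lemma 5 in Appendix II, the solution exists exactly when $2\mu s<\log q$, and it is then unique. Otherwise put $n_1=\infty$. Let $n_2$ solve $\alpha-\xi=\sqrt{2\log L}$.

**Theorem 1:** Fix $0<\rho<1/2$ and $0<\varepsilon<1$. Define $n_c$ in three cases.

**(A)** If $a>\sqrt q$ is fixed, let

$$n_c=\frac{\log N}{I}\cdot\frac{2^N}{\binom Nr},\qquad I=-\min_{\tau>0}\sum_{j\ge1}q^j\log\!\big[(1-\rho)e^{-\tau z^j}+\rho e^{\tau z^j}\big]\in(0,\infty).$$

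**(B)** If $a=\sqrt q$, let $n_c=2s/\mu$.

**(C)** If $a=a_N$ satisfies $\limsup a_N<\sqrt q$ and $D\ge(\log N)^{2/\rho}$, let $n_c=\min(n_1,n_2)$.

The following hold for the synchronous ECAM in the nearest-pattern model.

1. If $n\le(1-\varepsilon)n_c$, then $u$ is recalled w.h.p. In case (A) with $a\le\sqrt2$, we assume here in addition that $\lambda\to0$ or $\lambda\to\infty$. Recall takes at most two iterations if $a$ is fixed, and $O(\log N)$ iterations in general.
2. If $n\ge(1+\varepsilon)n_c$, then w.h.p. $\inf_{m\ge0}d(y^m,u)\ge r-o(N)$. If $a$ is fixed, the input itself is w.h.p. a fixed point.

*Proof:* We describe the mechanisms here. Appendices I–III contain the full argument.

In case (A), the first iteration flips about $Ne^{-\lambda I}$ bits. If this number is a positive power of $N$, the flips favor $u$ over every other pattern, and the second iteration completes the recall. If it is a negative power, nothing moves.

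In case (B), and in case (C) with large $D$, all components of $R(x)$ concentrate around their means. It remains to compare those means with $s$.

In case (C) with small $D$, the field $R(y)$ is close to $\sum_kv^k+n\mu y$. Each neuron then sees a fixed noise and a self-coupling, and $p(\alpha,\xi)$ is the fraction of errors after one step. The condition $n<n_1$ says that this step reduces the number of errors. The condition $n<n_2$ says that it flips enough bits to change the weight of $u$ appreciably. ∎

Since $2^N/\binom Nr$ is of order $\sqrt N\,2^{N(1-H(\rho))}$, case (A) exceeds (2) by a factor of order $\sqrt N\log N$. It uses a second iteration and leaves no bit in error. The extra assumption in part 1 arises only when $\rho>1/3$. In the window that it excludes, three patterns with relative weights $1,z,z$ can act as an unweighted majority, and we make no claim there.

In case (C), let $\gamma$ satisfy $Q(\gamma)=\rho$. The definitions of $n_1$ and $n_2$ give

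$$n_c\sim\begin{cases}D^{2(1-2\rho)}/\gamma^2, & \text{if } D^{1-2\rho}\log D=o(N),\\[1mm] s/\mu, & \text{if } \mu s/\log L\to\infty.\end{cases} \tag{3}$$

In the first regime, $\alpha\to0$ at loads of order $s^2$, so the equation for $n_1$ becomes $Q(\xi)=\rho$. In the second, $n_1=\infty$ and the term $\sqrt{2\log L}$ is negligible.

The first line of (3) is of the order of the square of (2). The second line includes every fixed $a<\sqrt q$. It is asymptotic to $ND^{1-2\rho}/\log D$ when also $L=o(\sqrt N)$.

The squaring is visible even for fixed $D$ under the bit-error criterion of [3]. If $D$ and $n$ are fixed, every $a^{\langle v^k,x\rangle}$ tends to $1$ in probability. Hoeffding's inequality then bounds the limiting bit-error probability by $\exp(-D^{2(1-2\rho)}/2n)$.

Case (A) does not conflict with sphere packing. In the independent model, $u$ is the strictly nearest pattern with probability $e^{-\Theta(\lambda)}$, which is small at the threshold. For that model, Theorem 1 has the following consequence. If $a>\max(\sqrt q,\sqrt2)$ is fixed, then at every load the probability that $u$ is strictly nearest and yet is not recalled in two iterations tends to zero.

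## IV. THE BEST RCAM WITH A GIVEN DYNAMIC RANGE

The ECAM fits a given dynamic range by lowering its base. We now allow other weighting functions. Say that $f$ has *dynamic range at most $D$* if $|f|\le D$ on $[-N,N]$ and $f\ge1$ on $[0,N]$. The function may depend on $N$, $M$, and $\rho$, and it need not be monotone. The ECAM with $a^N=D$ is an example. Another is the clipped exponential

$$f_D(t)=\max\big\{1,\ \min\{D,\ D\,A^{\,t-N+2r}\}\big\},\qquad A>\sqrt q\ \text{ fixed}.$$

This is a softened form of the threshold weighting in Kanerva's memory [4], placed on a floor of height one. It is continuous and nondecreasing, so its RCAM is asymptotically stable by [3, Lemma 1].

**Theorem 2:** Fix $0<\rho<1/2$ and $0<\varepsilon<1$, and consider the independent model.

1. If $n\le(1-\varepsilon)D^2/(2\log N)$ and $\lambda\to0$, the RCAM with weighting function $f_D$ recalls $u$ in one iteration w.h.p.
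2. For $N\ge2$ and every $f$ of dynamic range at most $D$, the probability of recall, with any number of iterations, is at most
$$\min\left\{\frac12+\frac{CND}{\sqrt n},\ \ \frac{N2^N/M+2}{\binom Nr}\right\}.$$

Consequently, if $D=a^N$ with $a>1$ fixed, the supremum of the rates $N^{-1}\log_2M$ at which some such RCAM recalls $u$ w.h.p. is

$$\min\{2\log_2a,\ 1-H(\rho)\}. \tag{4}$$

*Proof:* 1) Put $d_k=d(v^k,x)$. The probability that some $d_k\le r$ is $O(\lambda)$. Since $\binom N{r+j}\le q^j\binom Nr$ and $q<A^2$, the sum of $A^{-2(d_k-r)}$ over the patterns with $d_k>r$ has mean $O(\lambda)$. Each of these patterns has weight between $1$ and $1+DA^{-2(d_k-r)}$. Hence w.h.p.

$$R_i(x)=\sum_kv_i^k+o(D)\quad\text{for all } i.$$

The weight of $u$ is $D$. By Hoeffding's inequality, $|\sum_kv^k_i|\ge(1-\varepsilon/4)D$ has probability $o(1/N)$. Thus $x$ is mapped to $u$. The same argument at the state $u$ shows that $u$ is fixed.

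2) Let $Z(y)=\min_iy_iR_i(y)$. The variables $Z(u)$ and $Z(x)$ have the same law. Recall requires that $u$ be fixed, so $Z(u)\ge-D$. It also requires that $x$ not be fixed, so $Z(x)\le D$. Therefore

$$2P(\text{recall})\le P(Z\ge-D)+P(Z\le D)\le1+N\,P(|R_1(x)|\le D).$$

The summands of $x_1R_1(x)$ are independent, are bounded by $D$, and have second moment at least $1/2$. By Bessel's inequality and the symmetry of the coordinates, their squared mean is at most $1/N$ times their second moment. Their variance is thus at least $1/4$. The Berry–Esseen theorem gives $P(|R_1(x)|\le D)\le CD/\sqrt n$, which proves the first bound.

The second bound is the sphere-packing argument. By symmetry we may choose the target uniformly from the $M$ patterns. Each of the $2^N$ inputs is attracted to at most one word. If $U$ is the largest multiplicity of a word in the memory, it follows that

$$P(\text{recall})\le \frac{2^NE[U]}{M\binom Nr}.$$

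Finally, $E[U]\le\log E[e^U]\le N+2M2^{-N}$. ∎

For $a<\sqrt q$, the rate of the ECAM is $(1-2\rho)\log_2a-\log_2\cosh\beta$. This is less than $2\log_2a$. It is also less than $1-H(\rho)$, which is its maximum over $a$ and is attained only at $\sqrt q$. Hence (4) is a strict improvement throughout the second branch of (2). For example, at $\rho=0.1$ and $a=1.2$ the rate rises from $0.187$ to $0.526$.

## V. CONCLUSION

Under the hypotheses of Theorem 1, we have located the recall threshold of the iterated ECAM with its constant and shown that no number of iterations passes it. Above the critical base the threshold exceeds the earlier bound by a factor of order $\sqrt N\log N$, and for small dynamic range it is of the order of that bound squared. When the dynamic range is exponentially large, clipping a steep exponential gives the best storage rate of any RCAM with a common weighting function.

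## APPENDIX I

In all three appendices we change the signs of coordinates so that $x=(1,\dots,1)$. No argument depends on the tie rule. For large $N$, the law of each $v^k$ has density at most $2$ with respect to the uniform law. We pass to subsequences whenever this is needed to separate regimes.

This appendix proves Theorem 1 in case (A), where $qz<1$.

### A. The Field at the Input

Call $j_k=d(v^k,x)-r\ge1$ the *level* of $v^k$. Divide the field at $x$ by $s$, so that it becomes $u+R$, with

$$w_k=z^{j_k},\qquad R=\sum_kw_kv^k,\qquad R^{(k)}=R-w_kv^k,\qquad W=\sum_kw_k.$$

The number $\nu_j$ of patterns of level $j$ is binomial. Its mean is at most $2\lambda q^j$ and is asymptotic to $\lambda q^j$ for fixed $j$. Let $P^*$ and $E^*$ refer to conditioning on all the levels. Under $P^*$ the patterns are independent and uniform on their spheres, and $v_i^k=-1$ with probability $\rho_k=(r+j_k)/N$.

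Let $K(\tau)$ be the series in the definition of $I$. Its $j$th term is at most $\tau(qz)^j$ in absolute value. The function $K$ is strictly convex, with $K(0)=0$ and $K'(0)<0<K'(\infty)$. It therefore has a unique minimizer $\tau_*>0$, and $0<I<\infty$.

Suppose that $\lambda\to\infty$. Then $\nu_j/\lambda\to q^j$ in probability for each $j$, and $\sum_{j>J}\nu_jz^j/\lambda$ has mean $O((qz)^J)$. Hence $W=O(\lambda)$ w.h.p., and

$$\lambda^{-1}\log E^*[e^{-\tau R_i}]\to K(\tau) \tag{5}$$

in probability. By convexity, the convergence is locally uniform in $\tau>0$.

If $\lambda I\ge(1+\varepsilon)\log N$, then w.h.p.

$$P^*(R_i\le1)\le e^{\tau_*}e^{-\lambda(I-o(1))}=o(1/N).$$

Thus all $R_i$ exceed $1$, and $x$ is fixed. This proves part 2.

From now on let $\lambda I\le(1-\varepsilon)\log N$. If each $\tilde y^k$ is a state independent of $v^k$, then

$$E\sum_kq^{\,r-d(v^k,\tilde y^k)}\le\frac{2nq^r}{(2(1-\rho))^N}=\frac{2\lambda}{\binom Nr\rho^r(1-\rho)^{N-r}}=O(\lambda\sqrt N). \tag{6}$$

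Taking $\tilde y^k=u$ and using $z<1/q$ gives $\sum_kz^{d(v^k,u)}<1$ w.h.p. Hence $u$ is fixed. If $\lambda\to0$, then $W<1$ w.h.p., and one iteration recalls $u$.

It remains to treat two cases: $\lambda\to\infty$, and $\lambda=O(1)$ with $z<1/2$. Put $\kappa=e^{-\lambda I}$, so that $N\kappa\ge N^\varepsilon$.

**Lemma 3:** In these two cases there is a constant $0<\delta<1-z$ such that w.h.p. the levels satisfy

$$P^*(R'_i\le1)\le\kappa N^{o(1)},\qquad P^*(|R'_i|\le\delta)\ge\kappa N^{-o(1)},$$

uniformly over $R'\in\{R,R^{(1)},\dots,R^{(n)}\}$.

*Proof:* Suppose first that $\lambda=O(1)$ and $z<1/2$. The first bound is trivial. Choose $\delta\in(z,1-z)$, and let $J\to\infty$ with $q^J\le\sqrt{\log N}$. W.h.p. there are $o(\log N)$ patterns of level at most $J$, and the others have total weight $o(1)$. Assign signs to the former one at a time, each opposite to the running sum. The sum stays in $[-z,z]$, and this assignment has probability at least $\rho^{o(\log N)}$.

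Now let $\lambda\to\infty$. The first bound follows from (5), because $R'_i\le1$ implies $R_i\le2$. For the second we use Cramér's tilting. Take $\delta=(1-z)/2$ and fix $j_0$ with $z^{j_0}\le\delta$. Set aside $\lceil\lambda^{2/3}\rceil$ terms of $R'_i$ of level $j_0$, and let $S$ be the sum of the others.

Only $o(\lambda)$ bounded terms have been removed from $R_i$, so (5) holds for $S$, uniformly in the choice of $R'$. The minimizer of $E^*[e^{-\tau S}]$ therefore tends to $\tau_*$. Under the law tilted at that minimizer, $S$ has mean zero and variance at most $W=O(\lambda)$. Applying Chebyshev's inequality and undoing the tilt gives

$$P^*(|S|\le C\sqrt\lambda)\ge e^{-\lambda I-o(\lambda)}.$$

On this event, choosing each reserved sign opposite to the running sum brings the total into $[-\delta,\delta]$. That choice has probability at least $\rho^{\lceil\lambda^{2/3}\rceil}=e^{-o(\lambda)}$. Since $\lambda=O(\log N)$, the lemma follows. ∎

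We also use three facts from [13]. A uniformly permuted vector is negatively associated. An independent union of negatively associated families is negatively associated. Decreasing functions of disjoint subfamilies have nonpositive covariance.

Under $P^*$, the number of indices $i$ in a given set with $R'_i\le t$, or with $R_i'<t$, therefore has variance at most its mean. For $t\le1$, Lemma 3 and Chebyshev's inequality give

$$P^*\big(|\text{count}-\text{mean}|>(N\kappa)^{2/3}\big)\le N^{-\varepsilon/4}. \tag{7}$$

### B. The First Iteration Makes Progress

Fix $\theta\in(\max(z,\delta),1)$ that is not a finite integer combination of powers of $z$. Let

$$Y=\#\{i:\theta+u_iR_i<0\}.$$

This is the number of errors that would remain if the weight of $u$ were lowered to $\theta$. We claim that w.h.p.

$$Y\le r-N^{\varepsilon/2}. \tag{8}$$

Let $\sigma$ be an independent sign that equals $-1$ with probability $\rho_0=r/N$, and put $h=\theta\sigma+R_1$. By the choice of $\theta$, $h\ne0$. Since

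$$Y-r=\#\{i:u_i=1,\ R_i<-\theta\}-\#\{i:u_i=-1,\ R_i<\theta\},$$

we have $E^*[Y]-r=N\Delta$, where $\Delta=E^*[\sigma;\,h<0]$. Because $\theta>w_k$,

$$\begin{aligned}E^*[v_1^k-\sigma;\,h<0]&=2\rho_0(1-\rho_k)P^*(R^{(k)}_1<\theta-w_k)-2(1-\rho_0)\rho_kP^*(R^{(k)}_1<w_k-\theta)\\&\ge-2j_k/N.\end{aligned}$$

Multiplying by $w_k$ and summing gives the first inequality in

$$(\theta+W)\Delta-\frac2N\sum_kj_kw_k\ \le\ E^*[h;\,h<0]\ \le\ -(\theta-\delta)\rho\,P^*(|R_1|\le\delta).$$

The sum $\sum_kj_kw_k$ is at least $W$ and has mean $O(\lambda)$, so it is at most $\log^2N$ w.h.p. Lemma 3 now gives $N\Delta\le-N^{1-o(1)}\kappa$. Together with (7), this proves (8).

### C. The Second Iteration Completes the Recall

Let $y=y^1$ and

$$\Gamma_k=d(v^k,y)-d(u,y)=\sum_{i:\,u_i\ne v_i^k}u_iy_i.$$

At the state $y$, the weight of $v^k$ relative to that of $u$ is $z^{\Gamma_k}$. It suffices to prove $\sum_kz^{\Gamma_k}<1$. Observe that wherever $u_i\ne v_i^k$, the field at the input equals $(1-w_k)u_i+R_i^{(k)}$. Fix $J$ with $1-2z^J>\theta$.

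*Patterns of level at least $J$.* Define $\tilde y_i^k=u_i$ if $1-z^J+u_iR_i^{(k)}>0$, and $\tilde y_i^k=-u_i$ otherwise. This state is independent of $v^k$. If $j_k\ge J$, then $u_iy_i\ge u_i\tilde y_i^k$ wherever $u_i\ne v_i^k$. Also $d(u,\tilde y^k)\le Y$, by the choice of $J$. Hence

$$\Gamma_k\ge d(v^k,\tilde y^k)-Y.$$

By (6), (8), and Markov's inequality, the sum of $q^{-\Gamma_k}$ over these patterns is $o(1)$ w.h.p. All these $\Gamma_k$ are then positive, so the sum of $z^{\Gamma_k}$ is $o(1)$ as well.

*Patterns of level less than $J$.* W.h.p. there are at most $\log^2N$ of these. Fix one and put $A_\pm=\{i:u_i=\pm1,\ v_i^k=\mp1\}$. Then $|A_+|=|A_-|+j_k$. The size $|A_-|$ is hypergeometric and is at least $\rho N/4$ except with probability $O(1/N)$. Moreover,

$$\Gamma_k\ge j_k+2\#\{i\in A_-:R_i^{(k)}<1-z\}-2\#\{i\in A_+:R_i^{(k)}\le z-1\}.$$

Given $v^k$ and the levels, the right side has mean at least

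$$2|A_-|\,P^*(|R_1^{(k)}|\le\delta)-J\ \ge\ N^{1-o(1)}\kappa.$$

By (7), $\Gamma_k\ge N^{\varepsilon/2}$ except with probability $O(N^{-\varepsilon/4})$. A union bound shows that these patterns also contribute $o(1)$. Hence $y^2=u$ w.h.p. ∎

## APPENDIX II

This appendix proves case (B), and case (C) for large $D$. We return to the normalization (1) and begin with two lemmas.

**Lemma 4:** Let $y$ be a fixed state, let the $v^k$ be i.i.d., and put $\sigma^2=nE[a^{2\langle v^1,y\rangle}]$. If $\sigma=O(\Lambda/\log^2N)$, then w.h.p. $\max_i|R_i(y)-E[R_i(y)]|=o(\Lambda)$.

*Proof:* Discard the terms whose weight exceeds $\theta=\Lambda/\log^{3/2}N$. Such a term exists with probability at most $\sigma^2/\theta^2=o(1)$, and the mean changes by at most $\sigma^2/\theta=o(\Lambda)$. For the truncated sum, Bernstein's inequality bounds the probability of a deviation by any fixed multiple of $\Lambda$ by $2\exp(-c\log^{3/2}N)$. A union bound over $i$ finishes the proof. ∎

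Next define $\phi(n)=\log[Q(\alpha-\xi)/Q(\alpha+\xi)]$, so that

$$\rho-p(\alpha,\xi)=\rho\,Q(\alpha-\xi)\,(1-qe^{-\phi(n)}). \tag{9}$$

**Lemma 5:** The function $\phi$ decreases strictly from $\infty$ to $2\mu s$. In case (C), for $0<n\le n_c$,

$$\xi\ge c/\sqrt{\log L},\qquad \phi(n)-\phi((1+\varepsilon)n)\ge c/\log L .$$

*Proof:* We use standard properties of the normal hazard rate $\zeta=-Q'/Q$. It is positive and increasing, with $\zeta(w)\le1+\max(w,0)$. The function $\psi(w)=\zeta(w)-w$ decreases to zero, and $\psi(w)\ge c/(1+w)$ for $w\ge0$. Since $\alpha\xi=\mu s$,

$$\phi(n)=\int_{\alpha-\xi}^{\alpha+\xi}\zeta(w)\,dw=2\mu s+\int_{-\xi}^{\xi}\psi(\alpha+w)\,dw. \tag{10}$$

As $n$ grows, $\alpha$ increases and $\xi$ decreases. This gives the monotonicity and the limit $2\mu s$. The limit as $n\to0$ is clear from the definition.

For $n\le n_c$ we have $\log q\le\phi(n)\le2\xi(1+\alpha+\xi)$ and $\alpha\le\xi+\sqrt{2\log L}$. These imply the bound on $\xi$. Replacing $n$ by $(1+\varepsilon)n$ removes a fixed fraction of the last interval in (10) and lowers the integrand on the rest. Thus $\phi$ drops by at least $c\xi/(1+\alpha+\xi)\ge c/\log L$. ∎

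We now compute the moments of the field. Let $B$ be binomial with parameters $N$ and $1/(1+a^2)$. For any function $F$,

$$2^{-N}\sum_va^{\langle v,x\rangle}F(d(v,x))=\cosh^N\!\beta\ E[F(B)].$$

In the nearest-pattern model, at the state $x$, this gives

$$E[R_i(x)]\sim n\cosh^N\!\beta\ E[1-2B/N;\,B>r],\qquad \sigma^2\le2sn\mu\coth\beta\ E[z^{B-r};\,B>r].$$

Note that $E[1-2B/N]=\tanh\beta\ge1/N$.

In case (B), $P(B>r)\to1/2$ and every atom of $B$ is $O(N^{-1/2})$. In case (C), there is $c_0>0$ with $P(B\le r+c_0N)\le e^{-c_0N}$, so $E[z^{B-r};B>r]\le e^{-c_0N}+D^{-2c_0}$. In particular,

$$E[R_i(x)]\sim n\mu/2\ \text{ in case (B)},\qquad E[R_i(x)]\sim n\mu\ \text{ in case (C)}. \tag{11}$$

In case (C), put $C_0=\max\{1/c_0,\ 2/(1-2\rho),\ 1/\rho\}$, and assume for the rest of this appendix that $D\ge N^{C_0}$. Then $\mu s\ge cN$, so $n_1=\infty$ and $n_c\sim s/\mu$.

In both cases we now have $E[R_i(x)]\sim sn/n_c$ and $\sigma^2=O(N^{-1/2}sn\mu)$. Lemma 4 applies with $\Lambda=\max(s,n\mu)$.

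If $n\ge(1+\varepsilon)n_c$, then w.h.p. all $R_i(x)>s$, and $x$ is fixed. If $n\le(1-\varepsilon)n_c$, then w.h.p. all $|R_i(x)|<s$, and $y^1=u$. In the latter case $u$ is fixed w.h.p., because

$$E\sum_ka^{\langle v^k,u\rangle}\le2n\mu\coth\beta=O(Ns)=o(D).\qquad ∎$$

## APPENDIX III

It remains to prove case (C) when $D<N^{C_0}$. Here $L=O(\log N)$, $\mu=\beta(1+O(L^2/N))$, and $s\sim D^{1-2\rho}$. Put $b=n\mu=\alpha\sqrt n$. The definition of $n_2$ gives

$$n\le(1-\varepsilon)n_2\iff\alpha\le(1-\varepsilon)\xi+\sqrt{2(1-\varepsilon)\log L}, \tag{12}$$

$$n\ge(1+\varepsilon)n_2\iff\alpha\ge(1+\varepsilon)\xi+\sqrt{2(1+\varepsilon)\log L}. \tag{13}$$

Whenever $n$ is polynomial in $N$, the two models of Section II differ by $o(1)$ in total variation.

### A. Strong Self-Coupling

Suppose that $\alpha>\log^2N$. Since $\sigma^2\le2n\cosh^N(2\beta)\le3n$, Lemma 4 and (11) give $R_i(x)=b(1+o(1))$ for all $i$ w.h.p.

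If $n\ge(1+\varepsilon)n_2$, then $b\ge(1+\varepsilon)s$. If $n\ge n_1$, then $\alpha\xi<\log q$, so $s=o(b)$. Either way $x$ is fixed.

If $n\le(1-\varepsilon)n_c$, then (12) gives $b\le(1-\varepsilon/2)s$. Hence $\|R(x)\|_\infty<s$ and $y^1=u$. Here $n$ is polynomial, and in the independent model $\|R(u)\|_\infty$ has the same law as $\|R(x)\|_\infty$. Thus $u$ is fixed w.h.p.

### B. Linearization of the Field

From now on $\alpha\le\log^2N$. Then $n$ is polynomial, and we work in the independent model. Put $X=n+s$, so that $X\le N^C$ and $L=X^{o(1)}$. If $n<N$, then $\alpha\le2L/\sqrt N$; otherwise $\alpha\le\log^2X$. Thus $\alpha$ and $n/N^2$ are both at most $X^{o(1)}$.

With $\eta=(1-2\rho)/10$, define

$$g=\sum_kv^k,\qquad e(y)=R(y)-g-by,\qquad \mathcal Y=\{y\in[-1,1]^N:\ \max_k|\langle v^k,y\rangle|\le\eta N\}.$$

The set $\mathcal Y$ is convex. W.h.p. $\|g\|^2\le2nN$, and every $v^k$ has correlation $o(N)$ with both $x$ and $u$. Unmarked norms are Euclidean or operator norms.

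**Lemma 6:** There is $c_1>0$ such that, with $\omega=X^{-c_1}$, the map $e$ is w.h.p. Lipschitz on $\mathcal Y$ with constant $\ell=\omega^4\sqrt X$. In particular, $\|e(y)\|\le\ell\sqrt N$ on $\mathcal Y$.

*Proof:* Let $V$ be the matrix with rows $v^k$. By [14, Theorem 4.6.1], w.h.p.

$$\|V^TV-n\,\mathrm{Id}\|\le C(\sqrt{nN}+N).$$

Talagrand's inequality [14, Theorem 5.2.16] states that a convex $1$-Lipschitz function of independent signs deviates from its mean by $t$ with probability at most $2e^{-ct^2}$. For a vertex $y$ of the cube, $V\mapsto\|Vy\|_4$ is convex and $\sqrt N$-Lipschitz, with mean at most $(3n)^{1/4}\sqrt N$. A union bound over the vertices, followed by convexity in $y$, gives w.h.p.

$$\|Vy\|_4^4\le CN^2(n+N^2)\quad\text{for all }y\in[-1,1]^N.$$

The Jacobian of $R$ is $\beta\sum_k\exp(S_k)\,v^k(v^k)^T$, where $S_k=\beta\langle v^k,y\rangle$. On $\mathcal Y$, for $0<\delta\le1$,

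$$|\exp(S_k)-1|\le2\delta+D^\eta S_k^4/\delta^4.$$

Each matrix $v^k(v^k)^T$ has norm $N$. Hence the Jacobian of $e$ has norm at most

$$\begin{aligned}&|n\beta-b|+\beta\|V^TV-n\,\mathrm{Id}\|+2\delta\beta\|V^TV\|+ND^\eta\delta^{-4}\beta^5\|Vy\|_4^4\\&\qquad\le C\Big[bL^2/N+L\big(1+\sqrt{n/N}\big)+\delta(b+L)+D^\eta\delta^{-4}L^5(1+n/N^2)\Big].\end{aligned}$$

Take $\delta=X^{-1/12}$. We have $b\le X^{1/2+o(1)}$, $D^\eta\le CX^{1/10}$, and $N\ge X^c$, so every term is at most $X^{1/2-c}$. The last assertion follows from $e(0)=0$. ∎

Decrease $c_1$ so that $X^{-1/2}+N^{-1/3}\le\omega$. Note that $\omega$ is eventually smaller than any fixed negative power of $L$.

Put $G_i=u_ig_i/\sqrt n$, $\hat y_i=u_iy_i$, and $s(y)=a^{\langle u,y\rangle}$. Apart from ties, (1) reads

$$\hat y_i'=\operatorname{sgn}\Big\{\frac{s(y)}{\sqrt n}+G_i+\alpha\hat y_i+\frac{u_ie_i(y)}{\sqrt n}\Big\}. \tag{14}$$

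Divide the coordinates into two *classes*: those at which $x$ is correct and those at which it is wrong. A *threshold state* is one in which, within each class, $\hat y_i=1$ exactly when $G_i$ exceeds some threshold. If $X\le2n$, the following hold w.h.p.

**(i)** In each class, the empirical distribution function of the $G_i$ is uniformly within $O(\omega)$ of the standard normal one. This follows from the Berry–Esseen and Dvoretzky–Kiefer–Wolfowitz inequalities.

**(ii)** Every threshold state has correlation $O(\omega N)$ with every $v^k$. Indeed, for fixed thresholds this correlation is a sum of $N$ independent signs with means $O(n^{-1/2})$. Hoeffding's inequality and a union bound over at most $n(n+2)^2$ choices prove the claim.

### C. Recall Below the Threshold

Let $n\le(1-\varepsilon)n_c$. Lemma 5 and (12) give

$$\sqrt X+b\le Cs\log L. \tag{15}$$

We first show that $y^1$ or $y^2$ is within $o(N)$ bits of $u$.

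If $\xi>L$, then $b\le(1-\varepsilon/2)s$ and $\|g+e(x)\|=o(s\sqrt N)$. Hence $d(y^1,u)=o(N)$.

If $\xi\le L$, then $X\le2n$. By Lemma 6, $|e_i(x)|\le\omega\sqrt n$ at all but $\omega N$ coordinates. By (14) and (i), $y^1$ is within $O(\omega N)$ bits of a threshold state, and

$$d(y^1,u)=N\big(p(\alpha,\xi)+O(\omega)\big).$$

By (ii), $y^1\in\mathcal Y$. Inequality (12) gives $Q(\alpha-\xi)\ge L^{-1+\varepsilon-o(1)}$, and Lemma 5 gives $\phi(n)\ge\log q+c/\log L$. By (9), $\rho-p(\alpha,\xi)\ge L^{-1+\varepsilon/2}$. Consequently,

$$s(y^1)\ge s\exp(L^{\varepsilon/2}).$$

On the other hand, (15) and Lemma 6 give $\|R(y^1)\|\le Cs\sqrt N\log L$. Thus $d(y^2,u)=o(N)$.

To remove the remaining errors, apply Lemma 4 at the state $u$ with $\Lambda=sD^{5\rho/4}$. Its hypothesis holds by (15) and $D^\rho\ge\log^2N$. Since $|E[R_i(u)]|=b$, it gives $\|R(u)\|_\infty\le\Lambda$ w.h.p.

Let $y$ be any state with $d=d(y,u)\le\min(\eta,\rho)N/4$. Then $y\in\mathcal Y$, and

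$$s(y)\ge sD^{3\rho/2}\ge2\Lambda,\qquad \|R(y)-R(u)\|\le2(b+\ell)\sqrt d.$$

A wrong bit in $y'$ requires $|R_i(y)-R_i(u)|\ge s(y)/2$. Therefore

$$d(y',u)\le16(b+\ell)^2d/s(y)^2\le d/2.$$

The trajectory reaches $u$ in $O(\log N)$ iterations and stays there.

### D. Failure Above the Threshold

Let $n\ge(1+\varepsilon)n_c$. If $n\ge n_1$, then (10) gives $\xi\zeta(0)\le\log q$. If $n\ge n_2$, then $\xi\le\alpha$. In both cases $\xi\le X^{o(1)}$, and hence $X\le2n$.

We choose a ceiling $\bar s=\bar\xi\sqrt n\in[s,(1+\varepsilon)s]$ such that, for each constant $C$ and all large $N$,

$$d(y,u)\ge N\big(p(\alpha,\bar\xi)-C\omega\big)\quad\Longrightarrow\quad s(y)\le\bar s. \tag{16}$$

If $n\ge(1+\varepsilon)n_2$, take $\bar s=(1+\varepsilon)s$. By (13), $\rho-p(\alpha,\bar\xi)\le Q(\alpha-\bar\xi)\le L^{-1-\varepsilon}$. The hypothesis of (16) then gives $s(y)\le s(1+o(1))$.

Otherwise $(1+\varepsilon)n_1\le n<(1+\varepsilon)n_2$, and we take $\bar s=s$. Now $\xi=O(1)$ and $\alpha=O(\sqrt{\log L})$. Lemma 5, applied at $n_1$, gives $\phi(n)\le\log q-c/\log L$. By (9), $p(\alpha,\xi)-\rho$ is at least a fixed negative power of $L$. The hypothesis of (16) therefore gives $d(y,u)\ge r$.

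We prove by induction that every iterate lies in $\mathcal Y$ and has $s(y^m)\le\bar s$. The argument is deterministic on the events of Subsection B, and its constants do not depend on time. Suppose that the assertion holds for $y^0,\dots,y^J$, and put $\xi_m=s(y^m)/\sqrt n$. By (ii) and (16), it suffices to show that $y^{J+1}$ is within $O(\omega N)$ bits of a threshold state that has at least $N(p(\alpha,\bar\xi)-O(\omega))$ errors.

If $\alpha\le\omega$, this follows directly from (14), Lemma 6, and (i), with threshold $-\xi_J$ in both classes.

Let $\alpha>\omega$. Then $n\ge N$ and $b\ge2\ell$. The self-coupling can now preserve the effect of an earlier perturbation, so we must control $e$ along the whole trajectory. Consider the Liapunov function of [3], with its sign reversed:

$$\Phi(y)=\beta^{-1}\Big[s(y)+\sum_ka^{\langle v^k,y\rangle}\Big].$$

Its gradient is the field in (1), which has nonnegative inner product with $y'-y$. By Lemma 6, its Hessian on $\mathcal Y$ is at least $(b/2)\,\mathrm{Id}$. Thus each iteration up to time $J$ raises $\Phi$ by at least $b$ per flipped bit. The total increase is at most

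$$\bar s/\beta+2\sqrt N\sup_{\mathcal Y}\|R\|\le N\sqrt n\,X^{o(1)}.$$

Hence the total number of flips up to time $J$ is at most $F=NX^{o(1)}/\omega$.

Next we use the dyadic decomposition of Rademacher and Menshov. Delete the steps that flip nothing, so that at most $F$ remain. Every initial segment of these steps is a union of $O(\log F)$ dyadic blocks. For each block length, the squared displacements of the state over the blocks sum to at most $4F$. By the Cauchy–Schwarz inequality and Lemma 6,

$$\sum_i\max_{m\le J}e_i(y^m)^2\le C\ell^2(N+F\log^2F)\le\omega^3nN.$$

Here $\log F=X^{o(1)}$ because $n\ge N$. Thus all but $\omega N$ coordinates satisfy $|e_i(y^m)|\le\omega\sqrt n$ for every $m\le J$. Call these coordinates *good*.

Put $\theta_0=-\infty$ for the initially correct class and $\theta_0=+\infty$ for the initially wrong class. In each class, let $\theta_{m+1}$ be the point of $[-\xi_m-\alpha,\,-\xi_m+\alpha]$ nearest to $\theta_m$. We claim that, for good $i$ and $m\le J+1$,

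$$\hat y_i^m=\operatorname{sgn}(G_i-\theta_m)\quad\text{whenever }|G_i-\theta_m|>\omega. \tag{17}$$

This holds for $m=0$. For the inductive step, suppose that $G_i>\theta_{m+1}+\omega$.

- If $\theta_{m+1}\ge\theta_m$, then $\hat y_i^m=1$ and $\xi_m+G_i+\alpha>\omega$.
- If $\theta_{m+1}<\theta_m$, then $\theta_{m+1}=-\xi_m+\alpha$, so $\xi_m+G_i-\alpha>\omega$.

In both cases (14) gives $\hat y_i^{m+1}=1$. The case $G_i<\theta_{m+1}-\omega$ is symmetric, and (17) follows.

Since every $\xi_m\le\bar\xi$, we have $\theta_{J+1}\ge-\bar\xi-\alpha$ in the initially correct class. In the initially wrong class, $\theta_{m+1}\ge\min(\theta_m,-\xi_m+\alpha)$ gives $\theta_{J+1}\ge-\bar\xi+\alpha$. By (i), the corresponding threshold state has at least

$$N\big[(1-\rho)Q(\bar\xi+\alpha)+\rho Q(\bar\xi-\alpha)-O(\omega)\big]=N\big[p(\alpha,\bar\xi)-O(\omega)\big]$$

errors. By (17) and (i), it differs from $y^{J+1}$ in $O(\omega N)$ bits. This completes the induction.

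Finally, $s(y^m)\le(1+\varepsilon)s$ implies $d(y^m,u)\ge r-N/L=r-o(N)$ for every $m$. Theorem 1 is proved. ∎

## REFERENCES

[1] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Nat. Acad. Sci. USA*, vol. 79, pp. 2554–2558, 1982.

[2] R. J. McEliece, E. C. Posner, E. R. Rodemich, and S. S. Venkatesh, "The capacity of the Hopfield associative memory," *IEEE Trans. Inform. Theory*, vol. 33, pp. 461–482, 1987.

[3] T.-D. Chiueh and R. M. Goodman, "Recurrent correlation associative memories," *IEEE Trans. Neural Networks*, vol. 2, pp. 275–284, 1991.

[4] P. A. Chou, "The capacity of the Kanerva associative memory is exponential," in *Neural Information Processing Systems*, 1987.

[5] E. R. Hancock and M. Pelillo, "A Bayesian interpretation for the exponential correlation associative memory," *Pattern Recognition Lett.*, vol. 19, pp. 149–159, 1998.

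[6] R. C. Wilson and E. R. Hancock, "Storage capacity of the exponential correlation associative memory," *Neural Processing Lett.*, vol. 13, 2001.

[7] R. C. Wilson and E. R. Hancock, "A study of pattern recovery in recurrent correlation associative memories," *IEEE Trans. Neural Networks*, vol. 14, pp. 506–519, 2003.

[8] M. Demircigil, J. Heusel, M. Löwe, S. Upgang, and F. Vermet, "On a model of associative memory with huge storage capacity," *J. Stat. Phys.*, vol. 168, pp. 288–299, 2017.

[9] L. Albanese, A. Alessandrelli, A. Barra, and P. Sollich, "Yet another exponential Hopfield model," arXiv:2509.06905.

[10] C. Lucibello and M. Mézard, "The exponential capacity of dense associative memories," arXiv:2304.14964.

[11] A. Montanari, "The glassy phase of Gallager codes," arXiv:cond-mat/0104079.

[12] N. Merhav, "Relations between random coding exponents and the statistical physics of random codes," arXiv:0708.0850.

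[13] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, pp. 286–295, 1983.

[14] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
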